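# Sequential Testing under Restricted Randomization: Bayes Factors Remain Valid up to a Sharp Factor of Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Bayes factor tests for randomized experiments, such as the multinomial test of Lindon and Malek (2020), rest on a martingale property that holds when units are assigned independently. Permuted blocks, biased coins, urn designs and their stratified versions destroy this property. We prove that the guarantee survives with the loss of a factor of two. For a class of designs containing all of these, the Bayes factor computed as though assignments were independent has expectation at most 2 at every stopping time. The bound is uniform over the prior, the number of treatment groups, the strata and their order of arrival, and the analyst need not know which design was used. The constant cannot be improved, even for two groups and Dirichlet priors. The same bound holds for every mixture of products of a fixed e-variable. This gives finite-sample confidence sequences for treatment effects under restricted randomization, and a stopping-time counterpart of Hoeffding's comparison between sampling with and without replacement.

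## 1 Introduction

An experimenter who assigns units by independent coin tosses accepts that the treatment groups will drift apart in size. Many prefer not to. They randomize within blocks, or bias the coin toward the group that has fallen behind, and they often do so separately within each site or covariate stratum (Rosenberger and Lachin, 2016). Each unit still enters the $d$ groups, or arms, with the intended probabilities $\theta_0\in\triangle^d$, but the assignments are dependent.

Sequential tests are usually derived for the independent case. Lindon and Malek (2020) detect faulty assignment and missing data by monitoring the posterior odds $O_n(\theta_0)$ of a Dirichlet alternative against $\theta_0$. Under simple randomization these odds form a nonnegative martingale, so the inequality of Ville (1939) gives

$$
\mathbb P\big(\exists n: O_n(\theta_0)\ge 1/u\big)\le u. \tag{1}
$$

The same argument underlies the method of mixtures (Robbins, 1970), and with it many confidence sequences for treatment effects.

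Under restricted randomization the argument fails. The last assignment in a block is determined by the earlier ones, and when many strata have unfinished blocks, a long stretch of the future path of $O_n(\theta_0)$ can be known in advance. One could rebuild the martingale from the exact conditional assignment probabilities. That requires the block structure, which is often deliberately concealed, and a complete record of past assignments, which is the very thing in doubt when testing for missing data.

It is natural to hope that extra balance can only make a test conservative. At a fixed sample size there are theorems to this effect, both exact (Hoeffding, 1963) and asymptotic (Shao et al., 2010; Bugni et al., 2018). They do not settle the sequential question. We exhibit a test martingale for simple randomization which, under matched pairs, still has mean one at every fixed time and yet crosses any prescribed threshold with probability close to one.

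Our main result is that Bayes factors cannot behave in this way. For every design that favors the less filled groups, in the sense of Definition 2.1, and every stopping time $\tau$,

$$
\mathbb E\,O_\tau(\theta_0)\le 2. \tag{2}
$$

Rejecting at $2/u$ instead of $1/u$ therefore controls the Type-I error under all of these designs. No smaller constant is possible in (2).

The paper is organized as follows. Section 2 defines the designs and the test. Section 3 states the bound, its sharpness, and its extension to statistics involving outcomes. Section 4 gives examples. Section 5 relates the results to earlier work and describes their limits. All proofs are in the appendices.

## 2 Sequential Multinomial Test under Restricted Randomization

Each unit belongs to one of countably many strata. Stratum $s$ has $m_s$ *slots*, each tagged with an arm, and a fraction $\theta_{0,a}>0$ of them are tagged with arm $a$. Equal allocation needs one slot per arm, and a $2:1$ allocation needs three slots. This is the reduction of unequal to equal allocation used by Kuznetsova and Tymofyeyev (2012).

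Unit $t$ arrives in stratum $s_t$, is placed in slot $i_t$, and receives the arm $x_t$ with which that slot is tagged. Let $N_{s,i}(t)$ be the number of the first $t$ units placed in slot $i$ of stratum $s$, and let $c_t=N_{s_t,i_t}(t-1)$. The *unlabelled history*

$$
h_t=(s_1,c_1,\dots,s_t,c_t)
$$

determines the counts in each stratum up to a permutation of its slots. With two slots, it is equivalent to the history of arrivals and absolute imbalances.

The data are adapted to a filtration $(\mathcal F_t)$. An $\mathcal F_0$-measurable seed $\omega$ holds choices made in advance, such as random block lengths.

**Definition 2.1.** A design is *balancing* if

$$
p_{t,i}:=\mathbb P(i_t=i\mid\mathcal F_{t-1},s_t)=w_t\big(N_{s_t,i}(t-1)\big), \tag{3}
$$

where $w_t$ is a nonincreasing function determined by $(\omega,h_{t-1},s_t)$, and if its arrivals are of one of two kinds:

- *Scheduled:* $s_t$ is a function of $(\omega,h_{t-1})$.
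- *I.i.d.:* $s_t$ is independent of $\mathcal F_{t-1}$ and has a fixed law $\nu$.

Any arrival sequence generated independently of the randomization can be treated as scheduled by including it in $\omega$.

The standard restricted designs, with or without stratification, are listed below. Here $n_s$ is the number of earlier units in the stratum, $c_{\min}$ is its smallest count, and $q$ is the count that every slot will have at the end of the current block.

| Design | $w_t(c)$ is proportional to |
|---|---|
| Simple randomization | $1$ |
| Permuted blocks, complete randomization, matched pairs | $(q-c)_+$ |
| Truncated binomial (Blackwell and Hodges, 1957) | $\mathbf 1\{c<q\}$ |
| Biased coin (Efron, 1971), $p\ge1/2$ | $p$ if $c\le c_{\min}$, otherwise $1-p$ |
| Urn design (Wei, 1978) | $\alpha+\beta(n_s-c)_+$ |
| Big stick (Soares and Wu, 1983) | $\mathbf 1\{c<c_{\min}+b\}$ |

The analyst ignores the dependence. For a prior $\Pi$ on families $(\theta_s)_s$ of probability vectors, and prior odds of one, the posterior odds are

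$$
O_n(\theta_0)=\int\prod_{t=1}^n\frac{\theta_{s_t,x_t}}{\theta_{0,x_t}}\,\Pi(d\theta). \tag{4}
$$

Suppose all strata share one vector $\theta\sim\mathrm{Dirichlet}(\alpha_0)$, and let $S_n$ be the vector of arm totals. Then (4) is the statistic of Good (1967) and Lindon and Malek (2020),

$$
O_n(\theta_0)=\frac{\mathrm{Beta}(\alpha_0+S_n)}{\mathrm{Beta}(\alpha_0)\,\theta_0^{S_n}}, \tag{5}
$$

which can be computed without knowing the strata. By de Finetti's theorem, (4) includes every function of the arm totals that is a nonnegative mean-one martingale under simple randomization.

## 3 Theoretical Results

Throughout, a process evaluated at a stopping time is taken to be zero on $\{\tau=\infty\}$.

**Theorem 3.1.** *For every balancing design, every prior $\Pi$ and every stopping time $\tau$,*

$$
\mathbb E\,O_\tau(\theta_0)\le2.
$$

The stopping rule may use everything in $(\mathcal F_t)$, including the block lengths and, for scheduled arrivals, the future schedule. In the terminology of Ramdas et al. (2023), $O_n(\theta_0)/2$ is an e-process for the composite hypothesis that some balancing design with allocation $\theta_0$ is in use.

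**Corollary 3.1.** (Tests and Confidence Sequences) *Under every balancing design and for every $u\in(0,1]$,*

$$
\mathbb P\big(\exists n:O_n(\theta_0)\ge2/u\big)\le u.
$$

*Hence, with probability at least $1-u$, the sets $\{\theta:O_n(\theta)<2/u\}$ contain the true allocation for all $n$.*

The next result shows that the constant in Theorem 3.1 is optimal already for the statistic (5).

**Theorem 3.2.** (Sharpness) *Let $\theta_0=(1/2,1/2)$. For every $\varepsilon>0$ there are a prior $\mathrm{Dirichlet}(k\theta_0)$, a balancing design with a fixed arrival order, and a bounded stopping time $\tau$ such that $\mathbb E\,O_\tau(\theta_0)>2-\varepsilon$.*

**Remark 3.1.** Particular designs can do better. Consider stratified permuted blocks with two equal arms and a fixed arrival order. If $\tau$ is a stopping time of the seed and the assignments, then $\mathbb E\,O_\tau(\theta_0)\le3/2$.

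Theorem 3.1 is a special case of a result that also covers outcomes. Suppose that, given $\mathcal F_{t-1}$, $s_t$ and $i_t$, unit $t$ produces an outcome $y_t$ with law $K(\cdot\mid s_t,i_t)$. Let $e_\lambda(s,i,y)\ge0$ be jointly measurable, let $F$ be a probability measure on the index $\lambda$, and put

$$
M_n=\int\prod_{t=1}^n e_\lambda(s_t,i_t,y_t)\,F(d\lambda),
\qquad
a_\lambda(s)=\frac1{m_s}\sum_{i=1}^{m_s}\int e_\lambda(s,i,y)\,K(dy\mid s,i).
$$

Thus $a_\lambda(s)$ is the mean of $e_\lambda$ for one simply randomized unit from stratum $s$.

**Theorem 3.3.** (General Mixtures) *Consider a balancing design, and assume one of the following.*

*(a) Arrivals are scheduled, and $a_\lambda(s)\le1$ for all $\lambda$ and $s$.*

*(b) Arrivals are i.i.d., and $\sum_s\nu(s)a_\lambda(s)\le1$ for all $\lambda$.*

*Then $\mathbb E\,M_\tau\le2$ for every stopping time $\tau$, and $\mathbb P(\exists n:M_n\ge2/u)\le u$.*

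Conditions (a) and (b) are the usual ones that make $M_n$ a supermartingale under simple randomization. The factors need not be bounded, and $\lambda$ may be infinite-dimensional.

**Corollary 3.2.** (Sampling without Replacement) *Let $y_1,y_2,\dots$ be drawn uniformly without replacement from a finite population over which each $e_\lambda\ge0$ has average at most one. Then, for every stopping time $\tau$,*

$$
\mathbb E\int\prod_{t\le\tau}e_\lambda(y_t)\,F(d\lambda)\le2.
$$

*The same bound holds when any number of populations, each with its own functions $e_\lambda$, are sampled independently and the draws are interleaved in a fixed order.*

The proof of Theorem 3.3 has three steps.

1. For a single $\lambda$, we factor the product into a martingale and a predictable drift. We use the martingale to change measure, which reduces the problem to bounding the expected maximum of the drift.
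2. We show that the logarithmic increments of the drift are positively dependent. The reason is that exchanging two slots between consecutive times at which their counts are tied moves all affected increments in the same direction.
3. We apply a maximal inequality for positively dependent sums, backward in time. This step produces the constant 2.

The exchange in the second step needs each component to use the same function $e_\lambda$ throughout a stratum. That requirement cannot be dropped. Code two equal arms by $\epsilon_t=\pm1$.

**Proposition 3.1.** *For every $C$ and every $\varepsilon>0$ there are a matched-pair design with a fixed arrival order and a finite mixture $M_n$ of products $\prod_{t\le n}(1+\lambda_t\epsilon_t)$, with deterministic $\lambda_t\in[0,1]$, such that:*

*(i) each product has exactly the same law, as a process, as under simple randomization, so that $\mathbb E\,M_n=1$ for all $n$;*

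*(ii) $\mathbb P(\exists n:M_n\ge C)>1-\varepsilon$.*

Validity at every fixed time, even together with Ville's inequality for every component, therefore implies no time-uniform bound for a mixture.

## 4 Examples

### 4.1 Sample Ratio Monitoring with Harmless Data Loss

A test for sample ratio mismatch should tolerate losses that have nothing to do with the assigned arm. Suppose each unit is recorded independently, with a probability that depends only on its stratum. Let $y_t$ indicate that unit $t$ is recorded. Let its factor be $\theta_{x_t}/\theta_{0,x_t}$ if $y_t=1$, and $1$ otherwise.

Then $a_\theta(s)=1$, and with a Dirichlet prior $M_n$ is the statistic (5) computed from the recorded units. By Theorem 3.3, the threshold $2/u$ has level $u$ under every balancing design. Neither the design nor the loss rates need to be known.

With permuted blocks, any pattern of losses is allowed, provided that it, the arrival order and the block lengths are jointly independent of the permutations. The surviving units of each block are then a sample without replacement from that block, and Corollary 3.2 applies.

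The test keeps power one. If the recorded frequencies converge to $\theta_*\ne\theta_0$, Stirling's formula gives $n^{-1}\log O_n(\theta_0)\to D_{KL}(\theta_*\|\theta_0)>0$. At $u=0.05$, the logarithmic threshold rises from $3.00$ to $3.69$.

### 4.2 Confidence Sequences for a Treatment Effect

Let arrivals be i.i.d., let outcomes lie in $[0,1]$ with a law depending on the stratum and the arm, and let $\theta_0=(1-\pi,\pi)$. Under simple randomization,

$$
\phi_t=y_t\left(\frac{\mathbf 1\{x_t=2\}}{\pi}-\frac{\mathbf 1\{x_t=1\}}{1-\pi}\right)
$$

has mean equal to the average treatment effect $\Delta$. Put $B=1+1/\min(\pi,1-\pi)$, and let $F$ be supported on $[-1/B,1/B]$. By Theorem 3.3(b), under every balancing design the sets

$$
\left\{z\in[-1,1]:\int\prod_{t\le n}\big(1+\lambda(\phi_t-z)\big)\,F(d\lambda)<2/u\right\}
$$

contain $\Delta$ for all $n$ with probability at least $1-u$.

These are betting confidence sequences of the kind studied by Waudby-Smith and Ramdas (2024) and Orabona and Jun (2024), with a doubled threshold. The effect may vary across strata, and the conditional assignment probabilities may equal zero or one.

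### 4.3 Failure of the Uncorrected Threshold

Inequality (1) itself can fail for the odds (4). Take two equal arms and two strata $A$ and $B$, each randomized in blocks of two, with arrival order $A,B,A$. Let the prior be the point mass at $\theta_A=(3/4,1/4)$, $\theta_B=(1,0)$.

With probability $1/2$ the odds equal $3/2$ after one unit. With a further probability $1/4$ they follow the path $1/2,\ 1,\ 3/2$. They therefore reach $3/2$ with probability $3/4$, whereas (1) would give $2/3$.

Now precede these units by one unit from each of $j$ further strata of type $B$. The false positive probability is then $9u/8$ at $u=(2/3)2^{-j}$, so the failure persists at arbitrarily small levels.

## 5 Discussion

The closest classical result is Theorem 4 of Hoeffding (1963). It compares convex functions of a sample sum with and without replacement, and it gives Corollary 3.2 with constant one when $\tau$ is deterministic. Chi et al. (2022) treat fixed-length products of negatively dependent e-values. Shao (2000) extends the convex comparison to the running maximum of a single negatively associated sum. Proposition 3.1 shows why such componentwise comparisons cannot by themselves control a mixture. Theorem 3.3 passes to mixtures because it bounds an expectation at every stopping time.

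A second line of work builds the design into the procedure. Waudby-Smith and Ramdas (2020) construct exact martingales for sampling without replacement from a population of known size. Howard et al. (2021) give confidence sequences for treatment effects when the conditional assignment probabilities are known and bounded away from zero and one. Zhu and Hu (2019) study sequential monitoring under covariate-adaptive designs asymptotically. When the design is known, such methods can exploit its balance to gain power, which our approach does not attempt. To our knowledge, Theorem 3.3 is the first finite-sample guarantee at arbitrary stopping times for unmodified mixture statistics across the standard restricted designs.

The maximal inequality in Appendix A is due to Choi and Klass (1997) for independent centered summands and unordered martingale differences. The point needed here is that the cut used in our proof is a monotone function of the summands, so positive dependence can replace independence. Earlier maximal inequalities under positive dependence appear in Newman and Wright (1982).

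Two questions remain open. First, the constant 2 is exact for stopped expectations, but for the crossing probability in (1) we have shown only that the optimal factor lies between $9/8$ and $2$. Second, Definition 2.1 does not include minimization over overlapping covariate margins, since exchanging labels within one stratum would then alter the probabilities in others. We do not know whether a universal constant holds for such designs.

## A A Maximal Inequality for Positively Dependent Sums

**Lemma A.1.** *Let $\xi=(\xi_1,\dots,\xi_n)$ be a bounded random vector. Suppose that $\mathbb E[\xi_k\,g(\xi)]\ge0$ for every $k$ and every measurable, coordinatewise nondecreasing $g:\mathbb R^n\to\{0,1\}$. Put $Z_k=\xi_1+\dots+\xi_k$, with $Z_0=0$, and $Z^*=\max_{0\le k\le n}Z_k$. Then*

$$
\mathbb E\,e^{Z^*}\le2\,\mathbb E\,e^{Z_n}.
$$

**Proof.** Fix $y\in\mathbb R$ and remove the terms of $\xi$ one at a time. If the sum of the terms removed so far is at most $y$, make a *left move*, which removes the leftmost remaining term. Otherwise make a *right move*, which removes the rightmost. Let $J$ be the total number of left moves.

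We claim that

$$
\max(Z^*,\ y,\ Z_n-y)\le R:=Z_J+|Z_n-y|. \tag{6}
$$

The proof is by induction on $n$, for all $y$ at once. For $n=0$ both sides equal $|y|$.

If $y\ge0$, the first move removes $\xi_1$. The rest of the procedure is the one for $(\xi_2,\dots,\xi_n)$ with threshold $y-\xi_1$. Adding $\xi_1$ to the induction hypothesis gives $\max(Z_1,\dots,Z_n,y)\le R$. Since $Z_0\le y$ and $Z_n-y\le Z_n$, this proves (6).

If $y<0$, the first move removes $\xi_n$. The rest is the procedure for $(\xi_1,\dots,\xi_{n-1})$ with threshold $y-\xi_n$. The induction hypothesis gives $\max(Z_0,\dots,Z_{n-1},Z_n-y)\le R$. Since $y<Z_0$ and $Z_n<Z_n-y$, this again proves (6).

Next, $J$ is a nonincreasing function of $\xi$. To see this, run the procedure simultaneously on $\xi$ and on some $\xi'\ge\xi$. Whenever the two runs have made equally many left moves, they have removed the same indices. A left move for $\xi'$ at that stage then implies a left move for $\xi$. So the number of left moves for $\xi'$ never exceeds the number for $\xi$.

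Subtracting $y$ from (6) gives

$$
(Z^*-y)_+\le2(Z_n-y)_+-\sum_{k=1}^n\xi_k\mathbf 1\{k>J\}.
$$

Each indicator is nondecreasing in $\xi$, so the sum has nonnegative expectation. Hence $\mathbb E(Z^*-y)_+\le2\,\mathbb E(Z_n-y)_+$. Multiply by $e^y$ and integrate over $y$, using $\int_{\mathbb R}(z-y)_+e^y\,dy=e^z$. $\square$

## B Bounding the Predictable Drift

In this section the seed is fixed and arrivals are scheduled. For each stratum, let $r_{s,1},\dots,r_{s,m_s}$ be positive numbers with average one. Put

$$
\rho_t=\sum_i p_{t,i}\,r_{s_t,i},\qquad H_n=\prod_{t\le n}\rho_t,\qquad H_0=1. \tag{7}
$$

Let $\mathbb Q$ be the law under which unit $t$ is placed in slot $i$ with conditional probability $p_{t,i}r_{s_t,i}/\rho_t$.

**Lemma B.1.** *For every such balancing design and every horizon $T$,*

$$
\mathbb E_{\mathbb Q}\max_{0\le n\le T}H_n\le2.
$$

**Proof.** *Step 1: completing the strata.* Replace the design after time $T$ by the following rule. While some stratum has unequal counts, send a unit to the first such stratum and place it uniformly among its least filled slots.

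This rule is balancing. It ends at a time $T'$, determined by $h_T$, at which the counts within each stratum are equal. Extend $\rho_t$, $H_n$ and $\mathbb Q$ to these steps. There are finitely many completed paths, and it suffices to bound the maximum over $n\le T'$.

*Step 2: conditioning on the unlabelled history.* Fix a completed unlabelled history $h$ of positive probability, and let $\Omega_h$ be the set of slot sequences that produce it. The quantities $T'$, $s_t$, $c_t$ and $w_t$ are constant on $\Omega_h$. A sequence in $\Omega_h$ has $\mathbb Q$-probability

$$
\prod_{t\le T'}w_t(c_t)\cdot\prod_{t\le T'}r_{s_t,i_t}\cdot\frac1{H_{T'}}.
$$

The first product is constant on $\Omega_h$. So is the second, because all slots of a stratum finish with the same count.

Write $\mathbb E_h$ for the uniform average over $\Omega_h$, and put $\zeta_t=-\log\rho_t$. Then

$$
\mathbb E_{\mathbb Q}\Big[\max_{0\le n\le T'}H_n\,\Big|\,h\Big]
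=\frac{\mathbb E_h\max_{0\le n\le T'}\exp\big(\sum_{n<t\le T'}\zeta_t\big)}
{\mathbb E_h\exp\big(\sum_{t\le T'}\zeta_t\big)}. \tag{8}
$$

Apply Lemma A.1 to $(\zeta_{T'},\dots,\zeta_1)$. It bounds (8) by 2, provided that

$$
\mathbb E_h[\zeta_t\,g(\zeta)]\ge0 \tag{9}
$$

for every $t$ and every nonnegative nondecreasing $g$.

*Step 3: exchanging two slots.* Fix $t$, put $s=s_t$, and drop $s$ from the notation $m_s$, $r_{s,i}$ and $N_{s,i}$. Since $\sum_ip_{t,i}=1$ and $\sum_ir_i=m$,

$$
\zeta_t\ge1-\rho_t=\frac1m\sum_{(i,j):\,r_i>r_j}(r_i-r_j)(p_{t,j}-p_{t,i}).
$$

To prove (9), it is therefore enough to show that, whenever $r_i>r_j$,

$$
\mathbb E_h\big[(p_{t,j}-p_{t,i})\,g(\zeta)\big]\ge0. \tag{10}
$$

Let $D(l)=N_i(l)-N_j(l)$. Sequences with $D(t-1)=0$ contribute zero to (10).

For any other sequence, let $a$ be the last zero of $D$ before $t-1$, and let $b$ be the first zero after $t-1$. Both exist because $D(0)=D(T')=0$. Exchange the slots $i$ and $j$ for all units of stratum $s$ that arrive at times $a+1,\dots,b$.

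This exchanges the counts $N_i$ and $N_j$ on $[a,b]$ and leaves all other counts unchanged. It therefore preserves every $c_l$, and so it preserves $h$. It also preserves $a$ and $b$. Thus it is an involution that pairs the sequences in $\Omega_h$ having $D(t-1)>0$ with those having $D(t-1)<0$.

Take a sequence with $D(t-1)>0$, and mark the quantities of its partner with primes. The increments of $D$ lie in $\{-1,0,1\}$, so $D\ge0$ on $[a,b]$. For $a<l\le b$ with $s_l=s$, monotonicity of $w_l$ gives $p_{l,j}\ge p_{l,i}$. The exchange swaps these two probabilities, so

$$
\rho'_l-\rho_l=(p_{l,j}-p_{l,i})(r_i-r_j)\ge0.
$$

At every other time, $\rho'_l=\rho_l$. Hence $\zeta\ge\zeta'$ coordinatewise. The two sequences together contribute

$$
\frac{(p_{t,j}-p_{t,i})\big(g(\zeta)-g(\zeta')\big)}{|\Omega_h|}\ge0
$$

to (10). Summing over all pairs of sequences proves (10), and with it the lemma. $\square$

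## C Uniform Bounds at Stopping Times

**Proof of Theorem 3.3.** By Tonelli's theorem it suffices to treat a single $\lambda$, which we drop from the notation. By Fatou's lemma we may assume that $\tau\le T$ for a fixed $T$. We may also assume that $e>0$: the function $(1-\varepsilon)e+\varepsilon$ satisfies the same hypotheses, and Fatou's lemma applies again as $\varepsilon\downarrow0$.

In case (a), divide $e$ by $a(s)$. In case (b), discard strata with $\nu(s)=0$ and divide $e$ by $\sum_s\nu(s)a(s)$. This can only increase $M_n$, and it makes the hypothesis hold with equality.

Define

$$
r_{s,i}=\frac1{a(s)}\int e(s,i,y)\,K(dy\mid s,i).
$$

These numbers are positive and have average one in each stratum. Define $\rho_t$ and $H_n$ by (7). Then

$$
\mathbb E\left[\frac{e(s_t,i_t,y_t)}{\rho_t}\,\middle|\,\mathcal F_{t-1},s_t\right]=a(s_t).
$$

In both cases, therefore, $G_n=M_n/H_n$ is a positive martingale with $G_0=1$. Let $\mathbb Q$ have density $G_T$ on $\mathcal F_T$. Optional stopping gives

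$$
\mathbb E\,M_\tau=\mathbb E[G_\tau H_\tau]=\mathbb E_{\mathbb Q}H_\tau\le\mathbb E_{\mathbb Q}\max_{n\le T}H_n. \tag{11}
$$

Under $\mathbb Q$, given $\mathcal F_{t-1}$ and $s_t$, slot $i$ has probability $p_{t,i}r_{s_t,i}/\rho_t$. In case (a), condition on $\omega$ and apply Lemma B.1.

In case (b), the $\mathbb Q$-probability of $(s_t,i_t)_{t\le T}$ given $\omega$ is

$$
\prod_{t\le T}\nu(s_t)a(s_t)\cdot\prod_{t\le T}\frac{p_{t,i_t}\,r_{s_t,i_t}}{\rho_t}.
$$

The second product sums to one over slot sequences. Conditioning further on $s_1,\dots,s_T$ therefore gives the law in Lemma B.1 for that fixed arrival order.

In either case the right side of (11) is at most 2. For the probability bound, take $\tau=\inf\{n:M_n\ge2/u\}$. $\square$

**Proof of Theorem 3.1 and Corollaries 3.1 and 3.2.** For the first two statements, take $\lambda=(\theta_s)_s$ and $F=\Pi$. Let $e_\lambda(s,i,y)=\theta_{s,x}/\theta_{0,x}$, where $x$ is the tag of slot $i$. Then $a_\lambda(s)=\sum_x\theta_{s,x}=1$, and Theorem 3.3 applies.

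For Corollary 3.2, make each population a stratum with one slot per member, and always choose uniformly among the least filled slots. This is a balancing design, and Theorem 3.3(a) applies. $\square$

**Proof of Remark 3.1.** A permuted block with two equal arms can be generated by pairing its positions uniformly at random and then randomizing independently within pairs. We may therefore condition on the pairings and treat a matched-pair design.

After the reductions above, write the two factors for a pair as $1\pm\delta$, where $\delta$ may depend on the pair. Under $\mathbb Q$, the signs $\epsilon$ of the first members are independent, with $\mathbb Q(\epsilon=\pm1)=(1\pm\delta)/2$. We have $\rho_t=1$ at a first member and $\rho_t=1-\delta\epsilon$ at the corresponding second member.

Since $\mathbb E_{\mathbb Q}(1-\delta\epsilon)^3=1-\delta^4\le1$, the process $H_n^3$ is a $\mathbb Q$-supermartingale in its own filtration. Ville's inequality gives $\mathbb Q(\max_nH_n\ge z)\le z^{-3}$. The right side of (11) is therefore at most $1+\int_1^\infty z^{-3}\,dz=3/2$. $\square$

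## D Sharpness of the Constant

**Proof of Theorem 3.2.** Fix a positive integer $v$. For an integer $l$, put $k=l^6$ and use $J=vl^3$ strata. The design has two phases.

1. Strata $1,\dots,J$ each receive $l^3$ units by simple randomization. This takes $vk$ units in all. Let $D_j$ be the resulting signed imbalance in stratum $j$.
2. Strata $J,J-1,\dots,1$ each receive $l^2$ further units. Each unit goes to the less filled arm of its stratum, with a fair coin at ties.

This is a balancing design with a fixed arrival order. Since $l^3+l^2$ is even, stratum $j$ finishes balanced whenever $|D_j|\le l^2$. By Hoeffding's inequality, this holds for every $j$ with probability at least $1-2Je^{-l/2}$, which tends to one as $l\to\infty$.

Let $j^*$ maximize $|D_1+\dots+D_j|$ over $0\le j\le J$, and put

$$
\tau=vk+(J-j^*)l^2.
$$

This is a bounded stopping time, because $j^*$ is known at the end of the first phase. When all strata finish balanced, the overall imbalance at time $\tau$ is $D_1+\dots+D_{j^*}$.

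Let $A$ be the absolute overall imbalance at time $\tau$. As $l\to\infty$ we have $\tau/k\to v$. By Donsker's theorem, $A/\sqrt k$ converges in distribution to $\sqrt v\,W^*$, where $W^*=\max_{0\le z\le1}|W_z|$ for a standard Brownian motion $W$.

Let $\delta=2\theta_1-1$, with $\theta\sim\mathrm{Dirichlet}(k/2,k/2)$ independent of the data. Then $\delta$ is symmetric, and $\sqrt k\,\delta$ converges in distribution to a standard normal variable $Y$. Moreover,

$$
\mathbb E\,O_\tau(\theta_0)=\mathbb E\left[(1-\delta^2)^{\tau/2}\left(\frac{1+\delta}{1-\delta}\right)^{A/2}\right].
$$

Fatou's lemma for convergence in distribution gives

$$
\liminf_{l\to\infty}\mathbb E\,O_\tau(\theta_0)\ge\mathbb E\exp\big(Y\sqrt v\,W^*-vY^2/2\big)=\mathbb E f_v(W^*),
$$

where $Y$ is independent of $W^*$ and

$$
f_v(x)=\frac1{\sqrt{1+v}}\exp\left(\frac{vx^2}{2(1+v)}\right).
$$

By the reflection principle and inclusion–exclusion,

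$$
\mathbb P(W^*\ge x)\ge2\,\mathbb P(|Y|\ge x)-2\,\mathbb P(|Y|\ge3x).
$$

Integrate this against the increasing function $f_v$ on $[0,\infty)$. Since $\mathbb E f_v(|Y|)=1$, we obtain

$$
\mathbb E f_v(W^*)\ge2-2\,\mathbb E f_v(|Y|/3)=2-\frac{2}{\sqrt{1+8v/9}}.
$$

Choose $v$ large, and then $l$ large. $\square$

## E Mixtures of Time-Varying Factors

**Proof of Proposition 3.1.** Fix integers $R$ and $g\ge2$, and put $\delta=g^{-1/2}$. The design runs in $R$ rounds. Each round has $2g$ new pairs, arranged in $g$ groups of two pairs. All first members of a round arrive before any of its second members.

A component of the mixture selects one pair from each group. It sets $\lambda_t=\delta$ at the first member of the selected pair and at the second member of the other pair, and $\lambda_t=0$ elsewhere. It thus uses exactly one sign from each pair. These signs are independent and fair, which proves (i).

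Let $M_n$ be the uniform average over all selections. It factors over the groups. Suppose the first members of a group have signs $\epsilon$ and $\epsilon'$. In the middle of its round, the group contributes the factor $1+\delta(\epsilon+\epsilon')/2$. From the end of the round onward, it contributes

$$
\tfrac12(1+\delta\epsilon)(1-\delta\epsilon')+\tfrac12(1+\delta\epsilon')(1-\delta\epsilon)=1-\delta^2\epsilon\epsilon'.
$$

Let $g\to\infty$ with $R$ fixed. The contribution of a completed round has mean one and second moment $(1+g^{-2})^g\to1$, so it tends to one in probability.

By the central limit theorem, the values of $\log M_n$ at the midpoints of the $R$ rounds therefore converge jointly to independent $N(-1/4,1/2)$ variables. Each of these exceeds $\log C$ with the same probability $b>0$, where we may assume $C>0$. Hence

$$
\liminf_{g\to\infty}\mathbb P(\exists n:M_n\ge C)\ge1-(1-b)^R.
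$$

Choosing $R$ large, and then $g$ large, proves (ii). $\square$
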